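# Revisiting Sub-tasks Makes Deep Hierarchies of MDPs Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical solvers for stochastic over-subscription planning split a Markov Decision Process (MDP) into a root and a set of sub-tasks, but the root is still exponential in the number of goals. Classical factored planning suggests a remedy: a deep tree of constant-size sub-processes, each entered a bounded number of times. We show that this remedy fails under uncertainty, starting with the second visit.

Consider a chain of constant-size sub-processes, each entered twice and each reset on exit, except for one *Done* fluent that it may test. It is PSPACE-complete to decide whether the optimal success probability is nearly 1 or nearly 0. Unconditionally, factored policies on such a chain of length $N$ may need $2^{N^{\Omega(1)}}$ macro-actions to earn a non-negligible reward. When *Done* fluents serve only to prevent a goal from paying twice, trees with $k=2^d\ge2$ visits, and a local size depending only on $k$, remain PSPACE-hard to approximate within a factor $1+\Omega(\log k)$. In contrast, the deterministic versions are polynomial, and the one-visit versions have a fully polynomial approximation scheme.

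## Introduction

In stochastic over-subscription planning, an agent whose actions have uncertain effects must choose among more goals than it can expect to achieve. Meuleau, Brafman and Benazera (2006) model this as a two-level hierarchy, in which a root process schedules one sub-process per goal. Their *reset* assumption says that a sub-process loses its private state when it is abandoned. Under this assumption they compute an optimal factored policy. However, their root holds a *Done* fluent for every goal, so its size is exponential.

The natural next step is a deeper decomposition, for instance regions made of sites made of experiments, in which every process is small and every fluent stays local. For deterministic domains this works. Planning on a tree of small sub-domains takes polynomial time when each is used a bounded number of times (Amir and Engelhardt 2003; Brafman and Domshlak 2006). Meuleau *et al.* mention deeper trees, and observe that the decompositions of Amir and Engelhardt carry over to MDPs while their planning algorithms do not. This leaves open whether *any* algorithm can solve such MDPs, even approximately, in time governed by the size of the local sub-domains.

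We answer negatively, unless P = PSPACE. All our results concern fully observable hierarchies of constant-size sub-processes with linear horizon.

- If a sub-process may test its own *Done* fluent, two visits to a chain make it PSPACE-hard to distinguish value nearly 1 from value nearly 0 (Theorem 1). With four visits, the same holds on every efficiently constructible family of bounded-degree trees.
- On the same class of chains, compact factored policies can lose almost all the value. This needs no complexity assumption (Theorem 2).
- If *Done* fluents affect only rewards, two visits to a tree rule out an approximation scheme, and no constant ratio is achievable for all fixed numbers of visits (Theorem 3).

The number two is sharp, since one visit admits an approximation scheme.

In these problems only a constant number of bits ever crosses a separator. This is what makes the deterministic case easy, and it blocks the usual reductions. Our constructions let the *controller* carry long messages between distant sub-processes, and use a few random bits to make a false message unprofitable.

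## Problem Formulation

We first extend the two-level model to arbitrary depth, and then state the hardness result from which we reduce.

### Hierarchies of MDPs

A *hierarchy* is a rooted tree of $N$ sub-processes. Sub-process $v$ has a finite set $S_v$ of local states, a finite set $E_v$ of separator values, and an entry map $in_v:E_v\to S_v$. It also has a reward $r_v\ge0$ and a fluent $Done_v$, initially false. One sub-process is in control at a time. Each local state offers one or more actions of the following kinds.

- A *primitive* action draws the next local state from a given distribution.
- A *call* $(u,x,next)$ starts child $u$ in state $in_u(x)$. When $u$ returns $y\in E_u$, the caller continues in state $next(y)$.
- $Abort(y)$ returns $y$ to the parent and discards the local state.
- *Achieve* sets $Done_v$, earns $r_v$ if $Done_v$ was false, and moves to a given state.
- *Test* moves to one of two given states according to $Done_v$.

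Execution starts in a given state of the root and ends when the root aborts. All numbers are rational. Local transition graphs are acyclic, so a visit to $v$ uses at most $|S_v|$ of its actions.

This is a factored MDP with the running intersection property, in which everything but the *Done* fluents is reset. Unlike in the two-level model, these fluents are not shared with the root.

The *size* of a sub-process is its total number of states, actions, separator values and children. A hierarchy is *$k$-visit* if no execution enters a sub-process more than $k$ times. It is *pure* if it has no *Test* actions, so that the *Done* fluents have no influence on the dynamics.

### Policies

A policy may depend on the entire history. We write $V^*$ for the optimal expected total reward.

A *factored policy with $K$ macro-actions* gives each sub-process $K$ local policies, and every call names the one that the child will follow. A macro-action may randomize. It may also use everything its own sub-process has seen, including earlier visits and arbitrary messages returned by its children.

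### Stochastic Formulas

A *stochastic formula* $\Phi$ has $m$ clauses, each a disjunction of literals, over Boolean variables that are set in a fixed order. Some variables are set by fair coins. The others are set by a controller who sees the earlier values. Let $val(\Phi)$ be the largest achievable expected fraction of satisfied clauses.

**Fact** (Condon *et al.* 1997). *There is a constant $\gamma>0$ such that it is PSPACE-hard to distinguish $val(\Phi)=1$ from $val(\Phi)\le1-\gamma$.*

This is their characterization of PSPACE by debates against a random player, with the verifier's checks written as clauses. We may assume $\gamma\le1/8$. We call the two kinds of formulas *positive* and *negative*.

## Tractable Cases

The following baseline locates the boundary. Its proof uses standard techniques, and we claim no novelty for it.

**Proposition 1.** *Fix $k$ and a bound on the size of sub-processes.*

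*(a) Deterministic $k$-visit hierarchies can be solved exactly in polynomial time.*

*(b) For one-visit hierarchies, a factored policy of value at least $(1-\epsilon)V^*$ can be computed in time polynomial in the input length and $1/\epsilon$.*

*(c) For pure $k$-visit hierarchies, the same holds with value $(1-\epsilon)V^*/k$.*

*Proof.* (a) The transcript of an edge is its sequence of at most $k$ entry and return values. Working upward, compute the best reward of each subtree for each transcript above it. To do so, enumerate the boundedly many local histories of its top sub-process. Each determines the local reward and all adjacent transcripts.

(b, c) Record in the local state whether *Achieve* has occurred in the current visit. Use this record for tests, and pay $r_v$ once per visit. This changes nothing in case (b). In case (c) it multiplies the reward of each execution by a factor between 1 and $k$. It therefore suffices to treat the modified problem, in which nothing survives an abort.

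Let $H$ bound the length of executions, and assume $\epsilon\le1/2$. Non-zero optimal values of reachable states lie between $v_0=r_{\min}p_{\min}^H$ and $Hr_{\max}$, where the minima range over positive rewards and probabilities. Let the grid $G$ consist of 0 and the numbers $(v_0/2)(1+\epsilon/H)^j\le Hr_{\max}$, $j\ge0$.

For $\theta\in G^{E_v}$, define $W_v[\theta](s)$ as the largest value of an action in $s$, rounded down to $G$. Actions are valued as follows:

- $Abort(y)$ has value $\theta(y)$.
- A call has value $W_u[\theta'](in_u(x))$, where $\theta'(y)=W_v[\theta](next(y))$.
- Any other action has its reward plus the expected value of $W_v[\theta]$ at the next state.

These tables have polynomial size and can be filled bottom-up. Starting from $\theta=0$ at the root, they satisfy the global Bellman equation with one downward rounding per step. By induction on the number $h$ of remaining steps, they are at least $(1+\epsilon/H)^{-h}$ times the optimal values, and the greedy policy earns at least the tabulated value. Finally, $(1+\epsilon/H)^{-H}\ge1-\epsilon$. The greedy policy uses one macro-action per vector $\theta$. □

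## Chains with Two Visits

In this section the hierarchy is a chain, and we call its sub-processes *cells*. The root calls its child twice. Every other cell, except the last, calls its child once per visit. Control therefore makes four *sweeps*: down, up, down, up.

The separators carry a *register* of constantly many bits. A cell can use its local state to keep a bit from sweep 1 to sweep 2, or from sweep 3 to sweep 4. Only its *Done* fluent lasts from sweep 2 to sweep 3.

### The Trial

We want to set the variables of $\Phi$, draw a clause $i$, and have the controller point to a true occurrence of a literal. If that occurrence lies in clause $j$, we must check that $j=i$. Neither index fits in the register. We therefore compare codewords for $i$ and $j$ at a random position. The position does not fit either, so the controller copies it, and a coin-tossing test discourages a wrong copy.

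Let $L=\lceil8\ln(m+1)\rceil$. By Hoeffding's inequality, a Hamming ball of radius $L/4$ contains at most a fraction $e^{-L/8}$ of $\{0,1\}^L$. Greedy search thus finds, in polynomial time, words $c_1,\dots,c_m$ at pairwise distance at least $L/4$. Fix an integer $g$ such that $\lambda=2^{-g}\le\gamma/4096$, and put $\tau=\lambda^L$. Then $1/\tau$ is an integer bounded by a polynomial in $m$.

A *lottery* over $M$ items places $\lceil\log_2 2M\rceil$ coin-tossing cells before each item. It selects the first item whose coins are all heads, if there is one. A given item has all heads with probability between $1/(4M)$ and $1/(2M)$, so it is selected with probability at least $1/(8M)$.

A *record with label $j$* consists of a head cell, a literal cell, and $L$ *entries*, with lottery cells before each entry. Entry $p$ consists of a cell whose type gives the bit $c_j[p]$, then $gp$ cells of type A, then $g(L-p)$ cells of type B.

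A *trial* is a stretch of the chain with two halves.

- The upper half lists the variables in order. Each has a variable cell, followed by one record for each of its occurrences. The label of this record is the clause containing the occurrence, and the type of its literal cell gives the sign.
- The lower half has one record for each clause $i$, with label $i$, preceded by lottery cells. Its literal cells are unused.

The trial runs as follows.

1. *Down.* The variable cells set the variables as $\Phi$ prescribes. Each upper literal cell stores whether its literal is true. A lottery may then select a lower record $i$, whose head sets its *Done* fluent.
2. *Up.* The controller may select one upper record whose literal is true. Its head sets its *Done* fluent. Let $j$ be its label.
3. *Down.* The heads test their fluents. A lottery may select an entry $p$ of the selected upper record. The controller may then select one entry $p'$ of the selected lower record. Each cell of a selected entry stores that it was selected.
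4. *Up.* The A and B cells of the selected entries toss fair coins. An *alarm* occurs if all upper A coins and all lower B coins are heads, or if all upper B coins and all lower A coins are heads.

The verdict is given by the first applicable rule:

- If no lower record was selected, the trial passes.
- If no upper record was selected, it fails.
- If no entry $p$ was selected, it passes.
- Otherwise it passes exactly when an entry $p'$ was selected, $c_j[p]=c_i[p']$, and no alarm occurs.

Each sweep needs only a few flags and running conjunctions in the register. The verdict is computed during sweep 4 from the *Done* fluents, the stored selections, the two code bits and the coins. Hence a finite catalogue of cell types, independent of $\Phi$, suffices.

**Lemma 1.** *If $\Phi$ is positive, some policy fails the trial with probability at most $2\tau$. If $\Phi$ is negative, every policy fails it with probability at least $16\tau$.*

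*Proof.* The coins of sweep 4 are tossed after all decisions. Given $p$ and $p'$, the two alarm events have probabilities
$$\lambda^{L+p-p'}\qquad\text{and}\qquad\lambda^{L-p+p'}.$$
An alarm thus has probability at most $2\tau$ if $p=p'$, and at least $\tau/\lambda$ otherwise.

If $\Phi$ is positive, the controller satisfies every clause and chooses $j=i$ and $p'=p$. Only an alarm can cause failure.

If $\Phi$ is negative, an unsatisfied clause $i$ is selected with probability at least $\gamma/8$. Condition on this event. Either the controller selects no upper record and fails, or $j\ne i$. In the latter case, the second lottery selects a position with $c_j[p]\ne c_i[p]$ with probability at least $(L/4)/(8L)=1/32$. Then selecting $p'=p$, or selecting nothing, fails surely. Any other choice fails with probability at least $\tau/\lambda$. The failure probability is therefore at least $\gamma\tau/(256\lambda)\ge16\tau$. □

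### Combining Trials

We now place many trials one after another, separated by delimiter cells. They share the same four sweeps, so the controller can adapt its play in one trial to events in the others. This does not help.

**Lemma 2.** *Let $F$ be a monotone Boolean function of the verdicts. Let $\tilde F(z_1,z_2,\dots)$ be the probability that $F=1$ on independent bits with means $z_t$. The optimal probability that $F=1$ is $\tilde F$ evaluated at the optimal passing probabilities of the individual trials.*

*Proof.* At any time, let $z_t$ be the optimal passing probability of trial $t$ given its own history. Each move affects at most one $z_t$. A coin toss preserves its expectation. A decision cannot increase it, and a locally optimal decision preserves it. Since $\tilde F$ is affine and non-decreasing in each coordinate, $\tilde F(z)$ is a supermartingale under every policy, and a martingale under locally optimal play. Its final value is $F$. □

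**Theorem 1.** *There are a constant $\alpha>0$ and a finite catalogue of sub-processes, using only fair coins, with the following property. For two-visit chains of $N$ sub-processes from the catalogue, whose only reward is a unit reward at the root, it is PSPACE-complete to distinguish*
$$V^*\ge1-2^{-N^\alpha}\qquad\text{from}\qquad V^*\le2^{-N^\alpha}.$$

*Proof.* Executions have linear length, so depth-first backward induction uses polynomial space.

For hardness, let $t\ge1$ be the least integer such that $R=16^t$ is at least the length of $\Phi$. A *group* is the conjunction of $t/\tau$ trials. A *batch* is the disjunction of $R^2$ groups. Let $F$ be the conjunction of $R$ batches, with all trials distinct. Three more register bits evaluate $F$ during sweep 4, and the root earns 1 if $F$ holds. By Lemma 2, we may treat the trials as independent.

If $\Phi$ is positive, a group passes with probability at least $(1-2\tau)^{t/\tau}\ge4^{-2t}=1/R$. A batch passes with probability at least $1-e^{-R}$. Hence
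$$V^*\ge1-Re^{-R}\ge1-2^{-R}.$$

If $\Phi$ is negative, a group passes with probability at most $e^{-16t}\le R^{-4}$, and a batch with probability at most $R^{-2}$. Hence
$$V^*\le R^{-2R}\le2^{-R}.$$

The chain is constructed in polynomial time, and $N\le R^C$ for a constant $C$. Take $\alpha=1/C$. □

Neither unlimited off-line computation nor a better-shaped tree removes the difficulty.

**Corollary 1.** *(a) Unless PSPACE equals the Merlin–Arthur class MA, the chains of Theorem 1 with $V^*\ge1-2^{-N^\alpha}$ do not all have policies of value at least $1/N$ computed by polynomial-size circuits.*

*(b) Let $T_N$ be rooted trees of bounded degree with $N$ nodes, constructible in time polynomial in $N$. The same gap problem is PSPACE-hard for four-visit hierarchies of constant-size sub-processes on these trees.*

*Proof.* (a) Otherwise a prover could send the circuit, and a verifier could distinguish the two cases by simulating it polynomially many times.

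(b) Place the cells on $T_N$ in preorder, and perform each sweep by a forward or reverse depth-first traversal. Each cell stores at most one bit, written once, which it now keeps in its *Done* fluent. □

### The Number of Macro-Actions

With one visit, polynomially many macro-actions suffice, by Proposition 1. With two visits this is false, regardless of computation time.

**Theorem 2.** *There is a constant $\alpha'>0$ such that, for infinitely many $N$, some chain of the kind in Theorem 1 has $V^*\ge1-2^{-N^{\alpha'}}$, while every factored policy with at most $2^{N^{\alpha'}}$ macro-actions has value at most $2^{-N^{\alpha'}}$.*

*Proof.* Let $\Phi$ have coin variables $x_1,\dots,x_n$, then controlled variables $y_1,\dots,y_n$, and the $2n$ clauses expressing $x_l=y_l$. It is positive, so its chain has $V^*\ge1-2^{-R}$.

Fix a factored policy with $K$ macro-actions. Call a trial *lucky* if its strings $x$ and $y$ differ in fewer than $n/4$ places. Consider the edge just above the cell of $y_1$. In sweep 1, the string $y$ is determined by the macro-action and register value passed along this edge, together with randomness independent of $x$. For each setting of that randomness, $y$ has $O(K)$ possible values. By Hoeffding's inequality, the trial is lucky with probability $O(Ke^{-n/8})$.

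Now change the verdict so that lucky trials fail. In an unlucky trial, a fraction at least $1/8\ge\gamma$ of the clauses is violated. By the proof of Lemma 1, every policy fails the changed trial with probability at least $16\tau$. By the proof of Theorem 1, the changed function $F$ holds with probability at most $2^{-R}$.

The original and changed outcomes agree unless some trial is lucky. The factored policy therefore has value at most
$$2^{-R}+O(NKe^{-n/8}).$$
Since $R\ge n$ and $N$ is polynomial in $n$, a small enough $\alpha'$ gives the claim for all large $n$. □

## Pure Over-subscription Problems

The trials above test their *Done* fluents. In many applications these fluents only record that a reward has been paid. We now show that this alone is enough for hardness.

The proof has three steps. We build a hierarchy that has a gap provided the controller copies certain strings faithfully. We then make it return a bit that is slightly biased by any false copy. Finally, we turn this small bias into a real incentive, using only non-negative rewards and constant-size sub-processes.

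### Blocks

Let $L$ now be any integer with $2^L>m$. Identify $\{0,1\}^L$ with the field of order $2^L$, and the labels $0,\dots,m$ with distinct field elements. A *key* $(\mu,\nu)$ assigns to label $j$ the word $c_j=\mu j+\nu$. For a uniform key and $i\ne j$, the words $c_i$ and $c_j$ are independent and uniform.

A *block* of level 0 is a single sub-process that achieves its goal and returns. A block of level $h\ge1$ is a chain of $4^L$ *segments*, one for each key, followed by $L$ *memory cells*. Memory cell $l$ has two additional children, the blocks $(l,0)$ and $(l,1)$ of level $h-1$. A segment consists, in order, of:

- a default cell with label 0;
- for each variable, a variable cell followed by one cell per occurrence, labeled by its clause;
- $m$ clause cells.

A uniform choice among $M$ candidates along a chain needs one register bit: candidate $a$ selects itself with probability $1/(M-a+1)$ if no earlier one has. One visit to the top of a block is called a *play*. It proceeds as follows.

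1. On the way down, a segment is drawn uniformly, and the others only relay control. In this segment the variables are set, the occurrence cells store whether their literals are true, and a clause cell $i$ is drawn uniformly.
2. *First pass.* In each memory cell $l$, the controller chooses a bit $y_l$, and block $(l,y_l)$ is played.
3. Control climbs back. The controller picks an occurrence cell with a true literal, or the default cell if it declines them all. Let $j$ be its label. This cell calls its child again, and the cells below relay control to the memory.
4. *Second pass.* In each memory cell $l$, the controller chooses a bit $z_l$, and block $(l,1-z_l)$ is played. Control then returns to the top.

A block of level $h$ is pure and has $(2L)^h$ goals. A play enters each of its sub-processes at most $2^h$ times.

The first pass is *honest* if $y=c_i$, and the second if $z=c_j$. A play is honest if both passes and all nested plays are honest. A policy is honest if all its plays are. If $\Phi$ is positive, an honest policy reaches every goal in one play: it satisfies all clauses and picks $j=i$, at every level.

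Give the goals of a block weights in $[0,1]$. The *gain* of a play is the total weight of the distinct goals reached, divided by the number of goals. Define
$$\rho_0=1,\qquad\rho_h=\rho_{h-1}-\frac\gamma4\rho_{h-1}^2,\qquad\eta=2\sqrt{\ln(m+1)/L}.$$

**Lemma 3.** *If $\Phi$ is negative and the weights have mean $\bar\omega$, every honest policy has expected gain at most $\rho_h\bar\omega+h\eta$ in a play of a block of level $h$.*

*Proof.* We use a standard consequence of Hoeffding's lemma. If each of $r$ random variables is a sum of $L$ martingale differences, each conditionally confined to an interval of length 2, then their maximum has expectation at most $\sqrt{2L\ln r}$.

The case $h=0$ is immediate. For the inductive step, write $\rho=\rho_{h-1}$ and $\epsilon=(h-1)\eta$, and let $\omega_{l,b}$ be the mean weight of block $(l,b)$. The dynamics do not depend on earlier plays. The induction hypothesis thus applies to each nested play conditionally on the past, with the goals already reached given weight zero.

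Let $g_l$ be the gain of the nested play at position $l$ in the first pass. Let $\xi_l$ be $g_l$ minus its conditional expectation at the start of that play. Then
$$g_l\le\rho\,\omega_{l,y_l}+\epsilon+\xi_l.$$

Condition on the history up to the choice of $j$. The expected new gain at position $l$ in the second pass is at most $\rho\,\omega_{l,1-y_l}+\epsilon$ if $z_l=y_l$. It is at most $\rho(\omega_{l,y_l}-g_l)+\epsilon$ otherwise. Adding $g_l$, the total at position $l$ is at most
$$\varphi_l(y_l,z_l)+\chi_l\xi_l+2\epsilon,$$
where
$$\big(\varphi_l(y_l,z_l),\ \chi_l\big)=\begin{cases}\big(\rho(\omega_{l,0}+\omega_{l,1}),\ 1\big)&\text{if }y_l=z_l,\\[2pt] \big((2\rho-\rho^2)\,\omega_{l,y_l},\ 1-\rho\big)&\text{if }y_l\ne z_l.\end{cases}$$

For each fixed label $j$, the coefficients $\chi_l$ are known before the first pass. Taking the maximum over the $m+1$ labels gives
$$E\sum_l\chi_l\xi_l\le\sqrt{2L\ln(m+1)}.$$

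Next consider $\sum_l\varphi_l(c_i[l],c_j[l])$. If $i=j$, it equals $2L\rho\bar\omega$. For a fixed pair $i\ne j$ and a random key, it is a sum of independent terms in $[0,2]$, and its mean is $2L(\rho-\rho^2/4)\bar\omega$. The largest positive deviation from this mean, over the $m^2$ pairs, has expectation at most $\sqrt{2L\ln(m^2+1)}$.

The clause $i$ is unsatisfied with probability at least $\gamma$, and then $j\ne i$. The two square roots sum to at most $2L\eta$. Summing over $l$ and dividing by $2L$, the expected gain is at most $(\rho-\gamma\rho^2/4)\bar\omega+\epsilon+\eta$. □

### Auditing a Play

**Lemma 4.** *Blocks can be modified, keeping their sub-processes of constant size, so that each play of level $h$ returns a bit $o$ with the following properties. Every honest policy has $E[o]=1/2$. Every policy has*
$$E[o]\le\tfrac12-\Delta_h\Pr(\text{the play is dishonest}),\qquad\Delta_h=4^{-(h+1)(L+1)}.$$

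*Proof.* A block of level 0 returns a fair coin. For a word $y$, let $num(y)=\sum_l2^{-l}y_l$.

Consider a pass in which the controller chose $y$ and the honest word is $c$. On the way up, start with the bit 0, and let each memory cell $l=L,\dots,1$ replace it by $y_l$ with probability $1/2$. The result has mean $num(y)$. Doing this twice in parallel gives independent bits $a,a'$.

The word $c$ is determined by the identity of one cell: the clause cell in the first pass, and the picked cell in the second. That cell tosses two coins $b,b'$ of mean $num(c)$. It then produces a *score* bit, equal to 1 with probability $\frac12-\frac12(a-b)(a'-b')$. All these coins are tossed after $y$ is chosen. Given $y$, the score has mean
$$\tfrac12-\tfrac12\big(num(y)-num(c)\big)^2.$$
This is $1/2$ if $y=c$, and at most $\frac12-\frac12 4^{-L}\le\frac12-\Delta_{h-1}$ otherwise.

A play now produces $2L+2$ bits: two scores and the outputs of the nested plays. Keep a running bit in the register, initially a fair coin. After each of these bits is produced, let it replace the running bit with probability $1/2$. Return the final value as $o$.

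Under any policy, $E[o]$ is a fixed convex combination of $1/2$ and the means of the $2L+2$ bits, each with coefficient at least $4^{-(L+1)}$. A dishonest play contains a dishonest pass or a dishonest nested play. Both claims follow by induction. □

### Paying for Honesty

Take a block of level $d$, and give each goal the reward $(2L)^{-d}$, so that the total reward $X$ lies in $[0,1]$. Put $\beta=\rho_d+d\eta$. A bonus of $o/\Delta_d$ would deter dishonesty, but its expectation would swamp the gap. We must first amplify the bias, against a controller who sees which parts of the amplifier have ceased to matter.

Consider any hierarchy that has reward $X\in[0,1]$ and returns a bit $o$. Call it *perfect* if some policy has $X=1$ surely and $E[o]=1/2$. Call it *$A$-secure* if every policy has $E[o]\le1/2$ and
$$E\big[X+\theta(o-\tfrac12)\big]\le\beta+A/\theta\qquad\text{for all }\theta>0.$$

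If $\Phi$ is positive, the block is perfect. If $\Phi$ is negative, it is $(1/\Delta_d)$-secure. To see this, compare any policy with the one that follows it until its first dishonest choice and is honest from then on. Lemma 3 with unit weights gives $E[X]\le\beta+\Pr(\text{dishonest})$. By Lemma 4, the left side above is at most $\beta+\max(0,1-\theta\Delta_d)\le\beta+1/(\theta\Delta_d)$.

A *gate* is a sub-process that calls $B=2^{16}$ copies of a hierarchy, once each, with their rewards divided by $B$. If they return $o_1,\dots,o_B$, it maintains
$$Z_t=\frac1B\sum_{s\le t}w_s\big(o_s-\tfrac12\big).$$
Here $w_t=8$ if $|Z_s|<1/8$ for all $s<t$, and $w_t=1/2$ otherwise. The gate returns 1 with probability $\frac12+Z_B$. This is a valid probability, since $|Z_B|\le\frac18+\frac4B+\frac14<\frac12$. A gate has constant size.

**Lemma 5.** *A gate over perfect copies is perfect. A gate over $A$-secure copies is $A'$-secure, where $A'=\max(A/2,256)$.*

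*Proof.* If each copy is played perfectly, $Z_t$ is a martingale, which proves the first claim.

For the second, fix a policy. Each $o_t$ has conditional mean at most $1/2$. Hence $Z_t=M_t-D_t$, where $M_t$ is a martingale, $D_t$ is non-decreasing, and $M_0=D_0=0$. Let $D=E[D_B]$, so that $E[o]=\frac12-D\le\frac12$.

The variance of $M_B$ is at most $16/B$. Let $P$ be the probability that some $w_t$ equals $1/2$. This event requires $\max_t|M_t|\ge1/16$ or $D_B\ge1/16$. By the inequalities of Kolmogorov and Markov,
$$P\le4096/B+16D=\tfrac1{16}+16D.$$

Let $X_t$ be the unscaled reward of copy $t$. Since $w_t$ is known before that copy is played, we may apply its security with parameter $\theta w_t/2$:
$$\begin{aligned}E\big[X+\theta(o-\tfrac12)\big]&=\frac1B\sum_tE\Big[X_t+\frac{\theta w_t}2\big(o_t-\tfrac12\big)\Big]-\frac{\theta D}2\\&\le\beta+\frac A\theta\Big(\frac14+4P\Big)-\frac{\theta D}2\\&\le\beta+\frac A{2\theta}+D\Big(\frac{64A}\theta-\frac\theta2\Big).\end{aligned}$$
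If $\theta\ge A'$, then $64A/\theta\le128\le\theta/2$, and the last term is not positive. If $\theta<A'$, the left side is at most $1<A'/\theta$. □

**Theorem 3.** *There is a constant $c>0$ with the following property. For every integer $d\ge1$, it is PSPACE-hard to approximate $V^*$ within a factor $1+cd$ on pure $2^d$-visit hierarchies whose sub-processes have size bounded by a constant depending only on $d$.*

*Proof.* Fix a large integer $q$, and take $L=\lceil4d^2q^2\ln(m+1)\rceil$, so that $\beta\le\rho_d+1/q$. Apply $\log_2(1/\Delta_d)$ layers of gates to the block of level $d$. For fixed $d$ and $q$, the result has polynomial size. By Lemma 5, it is perfect if $\Phi$ is positive, and 256-secure if $\Phi$ is negative.

Set $\theta=256q$, $Q=128q^3$ and $J=Q^2/q$. The root has $J$ copies of this hierarchy as children. It keeps an account that starts at $\theta Q/2=J/q$. It calls the copies in turn and adds $\theta(o_t-\frac12)$ after each. It stops when the account reaches zero or the copies are exhausted.

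The root then pays out the account in expectation, by achieving a goal of reward $\theta(Q+J)/2$ with the appropriate probability. Its size depends only on $q$. The root and the gates call each child at most once, so the whole hierarchy is pure and $2^d$-visit.

If $\Phi$ is positive, perfect play makes the account a symmetric random walk that starts $Q$ steps above zero. By Kolmogorov's inequality, it reaches zero with probability at most $J/Q^2=1/q$. Thus
$$V^*\ge J(1-1/q).$$

If $\Phi$ is negative, each copy that is called contributes at most $\beta+256/\theta$ in conditional expectation to the sum of reward and account. Thus
$$V^*\le J/q+J(\beta+1/q)\le J(\rho_d+3/q).$$

The recurrence for $\rho_h$ gives $1/\rho_h\ge1/\rho_{h-1}+\gamma/4$, so $1/\rho_d\ge1+\gamma d/4$. For $q$ large enough in terms of $d$, the ratio of the two bounds exceeds $1+\gamma d/8$. Take $c=\gamma/8$. □

## Summary and Related Work

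Small sub-domains and bounded interaction make deterministic planning easy. We have shown that they do not make stochastic planning approximable, even when all private state other than *Done* fluents is reset. The transition occurs between one and two visits. For pure hierarchies, the best polynomial-time ratio lies between $1+\Omega(\log k)$ and $k+\epsilon$, unless P = PSPACE. We have not closed this gap. Our results are worst-case, and the constants in the constructions are large.

The closest work is that of Meuleau *et al.* (2006). Their factored policies are optimal because every *Done* fluent is visible to the root, and their macro-actions are indexed by these fluents. Theorem 2 shows that in deep hierarchies this dependence on context cannot always be replaced by a small library of macro-actions, even approximately. Parr (1998) had noted that a cache of local policies may be exponentially large. In our examples each sub-process has constant size, and a polynomial library exists whenever there is only one visit.

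The deterministic results that we contrast with are those of Amir and Engelhardt (2003) and Brafman and Domshlak (2006). For MDPs, Guestrin and Gordon (2002) plan on a tree of subsystems using a factored approximation of the value function. Watanabe *et al.* (2024) compose approximate Pareto curves of sequentially connected MDPs. Mauá, de Campos and Zaffalon (2012) give an approximation scheme for influence diagrams of bounded treewidth and bounded domains, by geometric rounding of the kind used in Proposition 1. Their treewidth counts the arcs that tell each decision what it may observe. In our chains the dynamics have bounded treewidth but the controller observes everything, and Theorem 1 shows that this difference matters.

General factored MDPs have long been known to be hard to solve and to approximate (Littman 1997; Lusena, Goldsmith and Mundhenk 2001). Those results do not bound the communication between sub-domains. To our knowledge, no earlier inapproximability result applies to constant-size sub-processes that exchange a constant number of bits over the whole execution.

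Our proofs start from the theorem of Condon *et al.* (1997) and adapt several known devices. Comparing lengths through runs of heads goes back to Freivalds (1981), and constant-depth amplification to Ajtai and Ben-Or (1984). Handling long indices through short ones is familiar from hardness proofs for bounded-width quantified formulas (Atserias and Oliva 2014). The score in Lemma 4 is related to the unbounded-error equality protocol of Paturi and Simon (1986), and to the use of quadratic scoring rules in rational proofs (Azar and Micali 2012). Covering by a set and its complement follows Lund and Yannakakis (1994), and the nesting of blocks resembles the recursion of Halperin and Krauthgamer (2003).
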